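# Exact security of weak string erasure in the bounded-storage model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weak string erasure, Alice sends $n$ randomly encoded symbols to Bob and reveals the encodings only after a delay. We determine how much a dishonest Bob can learn if he may process all the states jointly and keep unlimited classical data, but has a bounded quantum memory. For BB84 encodings and a memory of $q\le n$ qubits, his optimal probability of guessing Alice's string is exactly $\cos^{2(n-q)}(\pi/8)$. The number of qubits he must be unable to store therefore depends on the desired guessing probability alone, and not on $n$. For any set of eigenbases of generalized Pauli operators, in any dimension, we also give a single-letter formula for the optimal smooth min-entropy rate. At storage rate $\nu\le1$ it equals $(1-\nu)/2$ for BB84 and $2(1-\nu)/3$ for six-state encodings. The lower bound extends to memoryless noisy storage measured by its entanglement cost, where we do not claim optimality.

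## I. Introduction

Two parties who distrust each other cannot securely evaluate an arbitrary joint function, even with quantum communication [2]. They can do so if a cheating party has a small [3, 4] or noisy [5, 6] quantum memory. The protocols contain a waiting time, during which the adversary must commit his quantum information to this memory. He is otherwise unrestricted.

The basic primitive in this setting is weak string erasure [6], from which oblivious transfer follows by classical post-processing. Its quality is measured by the min-entropy rate $\lambda$ of Alice's string given the view of a dishonest Bob. Suppose that Alice sends $n$ systems of dimension $d$ and that Bob can store $\nu n$ of them. For BB84 encodings, König, Wehner and Wullschleger [6] obtained the smooth rate $1/2-\nu$. Mandayam and Wehner [1] used $d+1$ mutually unbiased bases (MUBs) to prove security against storage $\mathcal N^{\otimes\nu n}$ obeying a strong converse, whenever its classical capacity satisfies $C_{\mathcal N}\nu<\log(d+1)-1$. For bounded storage their main theorem gives any rate below

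$$\log(d+1)-1-\nu\log d. \tag{1}$$

Every $\nu<1$ can thus be tolerated if $d$ is large enough.

Security was later tied to the entanglement cost [7] and the quantum capacity [8] of the memory. The strongest bounds we know of for large memories are due to Dupuis, Fawzi and Wehner [9]. Let $h_2$ be the binary entropy, and let $\Gamma(\nu)\in[0,1/2]$ solve $h_2(\Gamma)+\Gamma=1-\nu$. For BB84 encodings they obtain the smooth rate $\Gamma(\nu)$, the zero-error bound

$$H_{\min}\ge\tfrac12\big(n\Gamma(\nu)-1\big), \tag{2}$$

and security against $n-O(\log^2n)$ stored qubits. Combined with the recent strong converse for the quantum capacity $Q$ [10, 11], their work also covers memoryless noisy storage with $\nu Q(\mathcal N)<1$.

These results say when security is possible, but not how much of it the protocol provides. As $\nu\to1$, the rate $\Gamma(\nu)$ is smaller than $1-\nu$ by a factor of order $\log\frac1{1-\nu}$, and no attack was known to explain this loss. For a Bob without any quantum memory, the exact guessing probability follows from the work of Tomamichel, Fehr, Kaniewski and Wehner [12]. It is $2^{-\gamma n}$, where

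$$\gamma:=-\log\cos^2(\pi/8)=0.2284467\ldots$$

With $q$ stored qubits, this gives only $H_{\min}\ge\gamma n-q$.

### A. Results

We show that for BB84 encodings and all integers $0\le q\le n$, the least min-entropy that a Bob with $q$ qubits can achieve is

$$H_{\min}=\gamma\,(n-q). \tag{3}$$

No joint attack does better than storing $q$ qubits and measuring each of the others in the Breidbart basis. In particular, the guessing probability is at most $2^{-\ell}$ for all attacks if and only if $q\le n-\ell/\gamma$. This replaces the gap $O(\log^2 n)$ of [9] by the optimal one.

We then allow a small error, as in the main theorem of [1], and prove a single-letter lower bound on the rate for any set of bases. The bound is optimal for eigenbases of generalized Pauli operators. These include the standard complete sets of MUBs, so we obtain the best possible replacement for (1) in every prime power dimension. The table compares the asymptotic rates for BB84.

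| $\nu$ | Zero error, from [9, 12] | Zero error, optimal | Smooth, from [6, 9] | Smooth, optimal |
|---|---|---|---|---|
| 0.25 | 0.074 | 0.171 | 0.250 | 0.375 |
| 0.5 | 0.042 | 0.114 | 0.084 | 0.250 |
| 0.9 | 0.006 | 0.023 | 0.011 | 0.050 |

Both optimality statements concern bounded storage. For noisy storage we improve the rate obtained from the entanglement cost, but we do not enlarge the region $\nu Q(\mathcal N)<1$.

### B. Techniques

We use the memory bound only through the rank of Bob's Kraus operators. We bound his success by a Schatten $p$-norm of these operators and then convert that norm into a rank, as is customary in applications of hypercontractivity [13].

For (3), we expand the dual norm over pairs of basis strings, an idea taken from [12]. Positions where the two bases agree favour Bob, and positions where they differ count against him. We control the latter with Alberti's bound on the fidelity [14] and complex interpolation. The new step is to control the former by a single probability distribution that does not depend on the set of agreeing positions. The two effects can then be balanced one position at a time.

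For the smooth rate we follow the Rényi entropy approach of Ng, Berta and Wehner [15], who treated classical side information. We combine it with a multiplicativity property of measurement maps, a relative of King's result on $2\to q$ norms [16].

## II. Weak string erasure

Weak string erasure gives Alice a uniform string $X^n$, and gives Bob a random index set $\mathcal I$ together with the substring $X_{\mathcal I}$. A dishonest Alice should learn nothing about $\mathcal I$. A dishonest Bob, whose final view is $B'$, should face

$$H^\varepsilon_{\min}(X^n|B')\ge\lambda n .$$

Here $H_{\min}=-\log P_{\rm guess}$, smoothing is in the purified distance [17], and logarithms are binary. We write $\|\cdot\|_p$ for the Schatten norms and $[n]=\{1,\dots,n\}$.

### A. Protocol

Fix $N$ orthonormal bases of $\mathbb C^d$. Let $|x^\theta\rangle$ denote vector $x$ of basis $\theta$, and use the same notation for tensor products indexed by strings. We analyse the protocol of [1, 6] without change.

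**Protocol 1.**

1. Alice draws $x\in\{0,\dots,d-1\}^n$ and $\theta\in[N]^n$ uniformly and sends $|x^\theta\rangle$.
2. Bob measures each system in a uniformly random one of the $N$ bases.
3. After the waiting time, Alice announces $\theta$ and outputs $x$.
4. Bob outputs the positions where his basis matched Alice's, with his outcomes there.

The BB84 and six-state encodings are the cases $d=2$ with $N=2$ and $N=3$ Pauli eigenbases.

A dishonest Bob applies an arbitrary instrument with a classical outcome $J$ and a quantum output $Q$ of dimension $D$. Revealing the index of the Kraus operator can only help him. We may therefore assume that he is described by operators $K_j$ with

$$\sum_jK_j^\dagger K_j=\mathbb I,\qquad \operatorname{rank}K_j\le D. \tag{4}$$

We call any family satisfying (4) a *$D$-bounded attack*. Bob's view is $B'=\Theta JQ$, and the final state is

$$\rho_{X^nB'}=\frac1{(dN)^n}\sum_{x,\theta,j}|x\rangle\langle x|\otimes|\theta,j\rangle\langle\theta,j|\otimes K_j|x^\theta\rangle\langle x^\theta|K_j^\dagger. \tag{5}$$

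**Theorem 1.** *For BB84 encodings, all $n,D\ge1$ and every $D$-bounded attack,*

$$P_{\rm guess}(X^n|B')\le\left(\frac{D}{2^n}\right)^{\gamma}.$$

*If $D=2^q$ for an integer $0\le q\le n$, some attack attains equality.*

For general bases, let $H(\omega)$ be the von Neumann entropy of a state $\omega$ on $\mathbb C^d$. Let $h(\omega)$ be the Shannon entropy of the measurement outcome, averaged over the $N$ bases. Define

$$\beta(\zeta)=\min_\omega\big[h(\omega)-(1-\zeta)H(\omega)\big],\qquad \lambda^*(\nu)=\max_{0\le\zeta\le1}\big[\beta(\zeta)-\zeta\nu\log d\big]. \tag{6}$$

Call the bases *covariant* if there is a finite set $\mathcal U$ of unitaries with two properties. Each $U\in\mathcal U$ permutes the vectors of each basis up to phases, and the average of $U^\dagger\omega U$ over $\mathcal U$ is $\mathbb I/d$ for every state $\omega$. Joint eigenbases of maximal commuting sets of generalized Pauli operators are covariant, with $\mathcal U$ the Pauli group.

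**Theorem 2.** *Let $0<\nu\le1$ and $\delta>0$.*

*(i) For any bases there is an $f>0$ such that, for all sufficiently large $n$, every $D$-bounded attack with $D\le d^{\nu n}$ satisfies*

$$H_{\min}^\varepsilon(X^n|B')\ge(\lambda^*(\nu)-\delta)\,n,\qquad\varepsilon=\sqrt2\cdot2^{-fn}.$$

*(ii) For covariant bases, any fixed $\varepsilon\in(0,1)$ and all sufficiently large $n$, some attack with $D\le d^{\nu n}$ achieves $H_{\min}^\varepsilon(X^n|B')\le(\lambda^*(\nu)+\delta)\,n$.*

*(iii) For BB84 ($N=2$) and six-state ($N=3$) encodings, $\lambda^*(\nu)=(1-1/N)(1-\nu)$. Moreover, for all $n$, $s\in(0,1]$ and $\varepsilon\in(0,1)$, every $D$-bounded attack satisfies*

$$H_{\min}^\varepsilon(X^n|B')\ge\frac{N-1}{N+s}\,(n-\log D)-\frac1s\log\frac2{\varepsilon^2}. \tag{7}$$

The rate (1) comes from the choice $\zeta=1$ in (6), together with the uncertainty relation $h\ge\log(d+1)-1$ used in [1]. For any $N\ge2$ MUBs, averaging the relation of [18] over pairs of bases gives $h(\omega)\ge\frac12(\log d+H(\omega))$. The choice $\zeta=1/2$ then shows that $\lambda^*(\nu)\ge\frac12(1-\nu)\log d$, which is positive for every $\nu<1$ at fixed $d$.

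### B. Security against dishonest Bob

We prove Theorem 1 here. The proofs of two auxiliary lemmas are in Appendix A, and the proof of Theorem 2 is in Appendix B. Set

$$\kappa=1-2\gamma,\qquad t=\frac1{1-\gamma}.$$

Call $v:\{0,1\}\to(0,\infty)$ *admissible* if $v(b)=\sqrt{1+2y^2}+(-1)^by$ for some $y\in\mathbb R$.

**Lemma 1.** *On $r$ qubits, let*

$$G=\sum_x\sqrt{\sigma(x)}\,|x^\theta\rangle\langle x^\theta|,\qquad G'=\sum_x\sqrt{\sigma'(x)}\,|x^{\theta'}\rangle\langle x^{\theta'}|,$$

*where $\sigma,\sigma'\ge0$ and the BB84 basis strings $\theta,\theta'$ differ in every position. For any admissible $v_1,\dots,v_r$ and $v'_1,\dots,v'_r$,*

$$\|GG'\|_t\le2^{-\gamma r}\Big(\sum_x\sigma(x)\prod_iv_i(x_i)^\kappa\Big)^{1/2}\Big(\sum_x\sigma'(x)\prod_iv'_i(x_i)^\kappa\Big)^{1/2}.$$

**Lemma 2.** *For every probability distribution $m$ on $\{0,1\}$ there is an admissible $v=v[m]$ such that*

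$$(2m(b))^\gamma+v(b)^\kappa\le2\qquad\text{for }b=0,1.$$

We fix one such assignment $m\mapsto v[m]$. The two lemmas yield the following inequality for a single Kraus operator.

**Proposition 1.** *Let $K$ map $n$ qubits to a finite-dimensional space. For each BB84 basis string $\theta$, let $\{M^\theta_x\}_x$ be a POVM on that space. Then*

$$W:=\mathbb E_\theta\sum_x\langle x^\theta|K^\dagger M_x^\theta K|x^\theta\rangle\le2^{-\gamma n}\|K\|_{2/(1+\gamma)}^2.$$

*Proof.* Assume $W>0$. We proceed in four steps.

*Step 1: the dual problem.* Define

$$\sigma_\theta(x)=\langle x^\theta|K^\dagger M^\theta_xK|x^\theta\rangle,\qquad L_\theta=\sum_xM_x^\theta K|x^\theta\rangle\langle x^\theta|,\qquad L=\mathbb E_\theta L_\theta.$$

By Hölder's inequality, $W=\operatorname{tr}K^\dagger L\le\|K\|_{2/(1+\gamma)}\|LL^\dagger\|_t^{1/2}$. It therefore suffices to show that

$$\|LL^\dagger\|_t\le2^{-\gamma n}\,W. \tag{8}$$

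Factor $L_\theta=V_\theta G_\theta$, where

$$G_\theta=\sum_x\sqrt{\sigma_\theta(x)}\,|x^\theta\rangle\langle x^\theta|,\qquad V_\theta=\sum_{x:\,\sigma_\theta(x)>0}\frac{M^\theta_xK|x^\theta\rangle\langle x^\theta|}{\sqrt{\sigma_\theta(x)}}.$$

For $\sigma_\theta(x)>0$, the vector $e_x=(M_x^\theta)^{1/2}K|x^\theta\rangle/\sqrt{\sigma_\theta(x)}$ has unit norm. Hence

$$V_\theta V_\theta^\dagger=\sum_x(M_x^\theta)^{1/2}e_xe_x^\dagger(M_x^\theta)^{1/2}\le\mathbb I.$$

Let $\tau$ be the state proportional to $(LL^\dagger)^t$. Then

$$\|LL^\dagger\|_t=\operatorname{tr}\tau^\gamma LL^\dagger=\mathbb E_{\theta,\theta'}\operatorname{tr}\tau^\gamma L_\theta L_{\theta'}^\dagger, \tag{9}$$

with $\theta$ and $\theta'$ independent and uniform.

Put $Y_\theta=V_\theta^\dagger\tau^\gamma V_\theta$. Since $V_\theta$ is a contraction, $\operatorname{tr}Y_\theta^{1/\gamma}\le1$. We can thus choose a probability distribution $\mu_\theta$ on $\{0,1\}^n$ with

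$$\mu_\theta(x)\ge\langle x^\theta|Y_\theta^{1/\gamma}|x^\theta\rangle\qquad\text{for all }x.$$

This distribution does not depend on $\theta'$.

*Step 2: positions where the bases agree.* Fix $\theta,\theta'$ and let $T=\{i:\theta_i=\theta'_i\}$. For $u\in\{0,1\}^T$, let $\Pi_u$ project the qubits in $T$ onto the string $u$ in the common bases. These projectors sum to $\mathbb I$ and commute with both $G_\theta$ and $G_{\theta'}$. Hölder's inequality with exponents $(2/\gamma,\,t,\,2/\gamma)$ gives

$$|\operatorname{tr}\tau^\gamma L_\theta L_{\theta'}^\dagger|\le\sum_u\|\tau^{\gamma/2}V_\theta\Pi_u\|_{2/\gamma}\,\|\Pi_uG_\theta G_{\theta'}\|_t\,\|\tau^{\gamma/2}V_{\theta'}\Pi_u\|_{2/\gamma}. \tag{10}$$

Jensen's inequality, applied in an eigenbasis of $\Pi_uY_\theta\Pi_u$ on the range of $\Pi_u$, shows that

$$\|\tau^{\gamma/2}V_\theta\Pi_u\|_{2/\gamma}^{2/\gamma}=\operatorname{tr}(\Pi_uY_\theta\Pi_u)^{1/\gamma}\le\operatorname{tr}\Pi_uY_\theta^{1/\gamma}\le\mu_\theta(X_T=u). \tag{11}$$

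The same bound holds for $\theta'$.

*Step 3: positions where the bases differ.* Given $\theta$, $T$ and a string $x$, define for every $i\in[n]$

$$m_i(b)=\mu_\theta\big(X_i=b\ \big|\ X_l=x_l\text{ for all }l\in T\text{ with }l<i\big),\qquad v_i=v[m_i].$$

If the conditioning event has probability zero, take $m_i$ uniform. By the chain rule,

$$\mu_\theta(X_T=x_T)=\prod_{i\in T}m_i(x_i). \tag{12}$$

The functions $v_i$ depend on $x$ only through $x_T$, so they are fixed once $x_T=u$ is fixed. Define $v'_i$ from $\mu_{\theta'}$ in the same way.

The operator $\Pi_uG_\theta G_{\theta'}$ is a rank-one projector on the qubits in $T$, tensored with a product of the form in Lemma 1 on the other $n-|T|$ qubits. Apply that lemma with the weights $v_i,v'_i$ for $i\notin T$. Inserting the result, (11) and (12) into (10), and applying the Cauchy–Schwarz inequality to the sum over $u$, we obtain

$$|\operatorname{tr}\tau^\gamma L_\theta L_{\theta'}^\dagger|\le2^{-\gamma n}\sqrt{\Phi(\theta,T)\,\Phi(\theta',T)}, \tag{13}$$

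where

$$\Phi(\theta,T)=\sum_x\sigma_\theta(x)\prod_{i\in T}\big(2m_i(x_i)\big)^\gamma\prod_{i\notin T}v_i(x_i)^\kappa.$$

*Step 4: averaging.* Fix $\theta$ and $x$, and let $T$ be a uniformly random subset of $[n]$. Both $m_i$ and $v_i$ are determined by $T\cap[i-1]$. Conditioned on this set, the factor belonging to position $i$ has expectation

$$\tfrac12\big(2m_i(x_i)\big)^\gamma+\tfrac12v_i(x_i)^\kappa\le1$$

by Lemma 2. Averaging over positions $n,n-1,\dots,1$ in turn gives $\mathbb E_T\Phi(\theta,T)\le\sum_x\sigma_\theta(x)$.

In (9), the set $T$ is uniform and independent of $\theta$. It is also independent of $\theta'$. Hence $\mathbb E\,\Phi(\theta,T)=\mathbb E\,\Phi(\theta',T)\le W$. Together with (9) and (13), this proves (8). ∎

*Proof of Theorem 1.* If $K$ has rank at most $D$, then $\|K\|^2_{2/(1+\gamma)}\le D^\gamma\|K\|_2^2$. Apply Proposition 1 to each $K_j$, with the POVMs that Bob uses after seeing $j$. This gives

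$$P_{\rm guess}\le2^{-n}\sum_j2^{-\gamma n}D^\gamma\operatorname{tr}K_j^\dagger K_j=2^{-\gamma n}D^\gamma.$$

For equality, Bob stores $q$ qubits and measures them once he knows $\theta$. He measures every other qubit at once in the Breidbart basis, the eigenbasis of the Pauli sum $\mathsf X+\mathsf Z$. Each of these $n-q$ outcomes is correct independently with probability $\cos^2(\pi/8)=2^{-\gamma}$. ∎

### C. Security against dishonest Alice

Honest Bob behaves exactly as in [6] for BB84 encodings, and as in [1] for $d+1$ MUBs. The proofs of correctness and of security against Alice given there do not involve Bob's memory, and they apply unchanged.

## III. Noisy storage and oblivious transfer

Berta, Brandão, Christandl and Wehner [7] observed that a noisy memory can be replaced by a bounded one that simulates it. We use their definition of the entanglement cost $E_C(\mathcal N)$. For every $E>E_C(\mathcal N)$, the channel $\mathcal N^{\otimes m}$ can be simulated with vanishing diamond-norm error by local operations, classical communication and a maximally entangled state of Schmidt rank at most $2^{mE}$.

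**Corollary 1.** *Let Bob's storage be $\mathcal N^{\otimes\nu n}$ for a finite-dimensional channel with $0<\nu E_C(\mathcal N)<\log d$. For any bases and any $\delta>0$ there is a sequence $\varepsilon_n\to0$ such that every attack satisfies, for large $n$,*

$$H_{\min}^{\varepsilon_n}(X^n|B')\ge\Big[\lambda^*\Big(\frac{\nu E_C(\mathcal N)}{\log d}\Big)-\delta\Big]n.$$

*Proof.* The simulating channel has Kraus operators that factor through the receiver's half of the entangled state. Composing it with Bob's encoding therefore gives a $D$-bounded attack with $D\le2^{\nu nE}$. The resulting state is within distance $o(1)$ of the true one, uniformly over encodings. Apply Theorem 2(i) and the triangle inequality for the purified distance. Since $\lambda^*$ is Lipschitz by (6), it remains to take $E$ close enough to $E_C(\mathcal N)$. ∎

For BB84 encodings this rate is $\frac12(1-\nu E_C)$, compared with $\frac12-\nu E_C$ from the argument of [7].

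The reductions to oblivious transfer in [6] and [1, Theorem 3] ask for a normalized ideal state of high min-entropy. To obtain one, take the smoothing state to be classical on $X^n$ and add its missing weight as a state in which $X^n$ is uniform and independent of $B'$. The result is $\varepsilon$-close to the real state in trace distance, and the min-entropy bound drops by at most one bit. For the encodings that they treat, these reductions can therefore be run with the rates above at any fixed $\nu<1$. We make no claim about oblivious transfer when $n-q=o(n)$.

## IV. Conclusion

In BB84 weak string erasure with bounded storage, every qubit that Bob cannot store reduces his optimal guessing probability by exactly the factor $\cos^2(\pi/8)$. If a small error is allowed, every such qubit asymptotically costs him half a bit of min-entropy. For all covariant encodings, the optimal smooth rate is determined by an optimization over a single qudit.

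Our exact formula for the guessing probability is specific to BB84. It would be interesting to know whether two MUBs in dimension $d$ give $\big(\frac12+\frac1{2\sqrt d}\big)^{n-q}$ against $q$ stored qudits. The optimal rate for a general noisy memory is also not determined by our results.

## Appendix A: Lemmas for the BB84 bound

### 1. Proof of Lemma 1

After conjugating by Hadamard gates, we may assume that $G$ is diagonal in the $\mathsf Z$ basis and $G'$ in the $\mathsf X$ basis.

Consider one qubit first. Write $v(b)=A+(-1)^by$ and $v'(b)=A'+(-1)^by'$, where $A^2=1+2y^2$ and $A'^2=1+2y'^2$. Define $\ell>0$ by

$$\ell^2=\frac A{A'}+y^2+\frac{A^2}{A'^2}y'^2=A^2-\frac12\Big(1-\frac A{A'}\Big)^2,$$

so that $\ell\le A$. The operator $M=\ell\,\mathbb I+y\mathsf Z-\frac A{A'}y'\mathsf X$ has positive trace and determinant $A/A'$. It is therefore positive definite, and

$$M^{-1}=\frac{A'}A(\ell\,\mathbb I-y\mathsf Z)+y'\mathsf X.$$

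The diagonal entries of $M$ in the $\mathsf Z$ basis are at most $v(b)$. Those of $M^{-1}$ in the $\mathsf X$ basis are at most $v'(b)$.

On $r$ qubits, let $M$ be the tensor product of these operators, and put $v(x)=\prod_iv_i(x_i)$ and $v'(x)=\prod_iv'_i(x_i)$. Let $E$ be $\mathsf Z$-diagonal and $E'$ be $\mathsf X$-diagonal, with complex entries $e(x)$ and $e'(x)$. Then

$$\|EE'\|_1^2\le\|EM^{1/2}\|_2^2\,\|M^{-1/2}E'\|_2^2\le\sum_x|e(x)|^2v(x)\,\sum_x|e'(x)|^2v'(x). \tag{A1}$$

Since the two bases are unbiased, we also have

$$\|EE'\|_2^2=2^{-r}\sum_x|e(x)|^2\,\sum_x|e'(x)|^2. \tag{A2}$$

Let $\hat v$ be the $\mathsf Z$-diagonal operator with entries $v(x)$, and $\hat v'$ the $\mathsf X$-diagonal operator with entries $v'(x)$. The function

$$F(z)=G\,\hat v^{(\kappa-z)/2}\,\hat v'^{(\kappa-z)/2}\,G'$$

is bounded and analytic on the strip $0\le\operatorname{Re}z\le1$, and $F(\kappa)=GG'$. Put

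$$S=\Big(\sum_x\sigma(x)v(x)^\kappa\Big)^{1/2}\Big(\sum_x\sigma'(x)v'(x)^\kappa\Big)^{1/2}.$$

By (A2), $\|F(z)\|_2=2^{-r/2}S$ when $\operatorname{Re}z=0$. By (A1), $\|F(z)\|_1\le S$ when $\operatorname{Re}z=1$. Since $1/t=(1-\kappa)/2+\kappa$, the three-lines theorem for Schatten norms (see [19]) gives

$$\|F(\kappa)\|_t\le(2^{-r/2}S)^{1-\kappa}S^\kappa=2^{-\gamma r}S.\qquad∎$$

### 2. Proof of Lemma 2

Let $k=1/\gamma=4.377389\ldots$ and recall that $\kappa=0.543106\ldots$ Define the decreasing function

$$g(w)=(2-w^\kappa)^k,\qquad0<w<3.$$

The required inequality is $g(v(b))\ge2m(b)$. By symmetry we may assume $m(0)\ge1/2$.

For $0\le y\le1/\sqrt2$, let $v_\pm=\sqrt{1+2y^2}\pm y$. As $y$ grows, $v_-$ decreases from $1$ to $1/\sqrt2$, and $v_+$ increases from $1$ to $3/\sqrt2$. We have $g(1)=1$. We also have $g(1/\sqrt2)=2$, because $2^\gamma(1+2^{-1/2})=2$ by the definition of $\gamma$. Hence some $y$ satisfies $g(v_-)=2m(0)$. Taking $v=(v_-,v_+)$, it remains to prove that

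$$g(v_-)+g(v_+)\ge2\qquad\text{for }0\le y\le1/\sqrt2. \tag{A3}$$

Put $a=\sqrt{1+2y^2}-1$, so that $y^2=a+a^2/2$.

*Case $a\ge0.3$.* Here $v_-\le1.3-\sqrt{0.345}<0.713$ and $v_+<2.122$. Since $g(0.713)=1.972\ldots$ and $g(2.122)=0.046\ldots$, inequality (A3) holds.

*Case $a\le0.3$.* The first five derivatives of $u\mapsto u^k$ are positive for $u>0$, since $k>4$. The $j$th derivative of $2-w^\kappa$ has sign $(-1)^j$. By Faà di Bruno's formula, $g^{(5)}<0$. In the Taylor expansion

$$g(1+z)=1+c_1z+c_2z^2+c_3z^3+z^4R(z),\qquad R(z)=\frac16\int_0^1(1-u)^3g^{(4)}(1+uz)\,du,$$

the function $R$ is therefore decreasing. The coefficients are

$$\begin{aligned}c_1&=2-k=-2.3773\ldots,\\ c_2&=\kappa+\tbinom k2\kappa^2=2.7235\ldots,\\ c_3&=-\tfrac13\kappa(2-\kappa)-(k-1)\kappa^2-\tbinom k3\kappa^3=-2.1983\ldots\end{aligned}$$

From $g(1.9)=0.09418\ldots$ we find $R(0.9)=0.960\ldots$ Thus $R(z)\ge0.95$ for $-1<z\le0.9$.

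Both points $z_\pm=v_\pm-1=a\pm y$ lie in this interval. The averages $P_j=(z_+^j+z_-^j)/2$ are

$$P_1=a,\quad P_2=a+\tfrac32a^2,\quad P_3=3a^2+\tfrac52a^3,\quad P_4=a^2+7a^3+\tfrac{17}4a^4.$$

All four are nonnegative, so we may round the coefficients down:

$$\begin{aligned}\frac{g(v_-)+g(v_+)}2-1&\ge-2.38P_1+2.72P_2-2.2P_3+0.95P_4\\&=a\,(0.34-1.57a+1.15a^2+4.0375a^3).\end{aligned}$$

The tangent lines at $a=1/4$ give $a^2\ge\frac a2-\frac1{16}$ and $4a^3\ge\frac{3a}4-\frac18$. The last bracket is therefore at least $0.1525-0.32a$, which is positive for $a\le0.3$. ∎

## Appendix B: The smooth min-entropy rate

### 1. Multiplicativity

For $\alpha>1$ and $p\ge1$, define the single-system constant

$$C=\max_\omega\ \mathbb E_\theta\sum_x\langle x^\theta|\omega^{1/p}|x^\theta\rangle^\alpha,$$

where $\omega$ ranges over states on $\mathbb C^d$.

**Lemma 3.** *Every operator $R\ge0$ on $(\mathbb C^d)^{\otimes n}$ satisfies*

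$$\mathbb E_\theta\sum_x\langle x^\theta|R|x^\theta\rangle^\alpha\le C^n\|R\|_p^\alpha.$$

*Proof.* The case $n=1$ is the definition of $C$. For $n>1$, put $\tilde R=(\operatorname{tr}_{2\dots n}R^p)^{1/p}$, so that $\|\tilde R\|_p=\|R\|_p$. For a unit vector $\phi\in\mathbb C^d$, let $R_\phi=(\langle\phi|\otimes\mathbb I)R(|\phi\rangle\otimes\mathbb I)$. We claim that

$$\|R_\phi\|_p\le\langle\phi|\tilde R|\phi\rangle. \tag{B1}$$

For $p=1$ this is an identity. For $p>1$, there is a state $\tau$ such that

$$\|R_\phi\|_p=\operatorname{tr}\tau^{1-1/p}R_\phi=\operatorname{tr}\big[(|\phi\rangle\langle\phi|\otimes\tau)^{1-1/p}(R^p)^{1/p}\big].$$

For positive semidefinite $S_1,S_2$ and $0<\eta<1$, the quantity $\operatorname{tr}S_1^{1-\eta}S_2^\eta$ does not decrease when a partial trace is applied to both arguments [20]. Tracing out systems $2,\dots,n$ proves (B1).

Now apply the induction hypothesis to $R_\phi$ with $\phi=|x_1^{\theta_1}\rangle$. By (B1), the sum in the lemma is at most

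$$C^{n-1}\,\mathbb E_{\theta_1}\sum_{x_1}\langle x_1^{\theta_1}|\tilde R|x_1^{\theta_1}\rangle^\alpha\le C^n\|\tilde R\|_p^\alpha.\qquad∎$$

### 2. Security for honest Alice

For $s\in(0,1]$ and $\zeta\in[0,1]$, take

$$\alpha=1+s,\qquad p=\frac{1+s}{1+\zeta s}\in[1,\alpha],$$

and write $C(s)$ for the corresponding constant. The sandwiched Rényi entropy is defined by

$$2^{-s\tilde H_\alpha(X^n|B')}=\operatorname{tr}\big(\rho_{B'}^{-s/2\alpha}\rho_{X^nB'}\rho_{B'}^{-s/2\alpha}\big)^\alpha.$$

For $\alpha\in(1,2]$ and $\varepsilon\in(0,1)$, it satisfies $H^\varepsilon_{\min}\ge\tilde H_\alpha-\frac1s\log\frac2{\varepsilon^2}$ [21, Lemma B.10].

By (5), the block of $\rho_{B'}$ labelled $(\theta,j)$ is $(dN)^{-n}K_jK_j^\dagger$. Put

$$R_j=K_j^\dagger(K_jK_j^\dagger)^{-s/\alpha}K_j=(K_j^\dagger K_j)^{1/\alpha},$$

with inverses taken on the support. Since $R_j$ has rank at most $D$, we have $\|R_j\|_p^\alpha\le D^{\zeta s}\operatorname{tr}K_j^\dagger K_j$. Lemma 3 now gives

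$$2^{-s\tilde H_\alpha}=d^{-n}\sum_j\mathbb E_\theta\sum_x\langle x^\theta|R_j|x^\theta\rangle^\alpha\le C(s)^nD^{\zeta s}.$$

Consequently, every $D$-bounded attack satisfies

$$H^\varepsilon_{\min}(X^n|B')\ge-\frac ns\log C(s)-\zeta\log D-\frac1s\log\frac2{\varepsilon^2}. \tag{B2}$$

*Proof of Theorem 2(i).* Fix a maximizer $\zeta$ in (6), and let $\eta(s)=1/p\in[1/2,1]$. For a basis vector $\phi$, put $w=\langle\phi|\omega^{\eta(s)}|\phi\rangle\in[0,1]$. Both $w$ and

$$\partial_sw=\eta'(s)\,\langle\phi|\omega^{\eta(s)}\ln\omega|\phi\rangle$$

are jointly continuous in $(\omega,s)$ for $s\in[0,1]$. If $w=0$, then $\phi\in\ker\omega$, so $w$ vanishes for every $s$ and $\partial_sw=0$. It follows that

$$\partial_s\,w^{1+s}=w^{1+s}\ln w+(1+s)\,w^s\,\partial_sw$$

is jointly continuous on a compact set, and hence uniformly continuous. Since $\eta'(0)=\zeta-1$, we obtain, uniformly in $\omega$,

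$$\mathbb E_\theta\sum_x\langle x^\theta|\omega^{\eta(s)}|x^\theta\rangle^{1+s}=1-s\ln2\,\big[h(\omega)-(1-\zeta)H(\omega)\big]+o(s).$$

Thus $-\frac1s\log C(s)\to\beta(\zeta)$ as $s\to0$. Choose $s$ with $-\frac1s\log C(s)\ge\beta(\zeta)-\delta/2$, and take $f=s\delta/4$. The claim follows from (B2). ∎

### 3. Optimality

*Proof of Theorem 2(ii).* For a finite ensemble $\{\pi_j,\omega_j\}$, let $\bar h=\sum_j\pi_jh(\omega_j)$ and $\bar H=\sum_j\pi_jH(\omega_j)$. The possible pairs $(\bar h,\bar H)$ form a compact convex subset of the plane. The minimax theorem applied to (6) gives

$$\lambda^*(\nu)=\min_{\{\pi_j,\omega_j\}}\big[\bar h-\min\{\bar H,\nu\log d\}\big]. \tag{B3}$$

Start from a minimizing ensemble, and replace a common fraction of each $\omega_j$ by the ensemble of its eigenvectors. This can scale $\bar H$ by any factor in $[0,1]$. It does not increase $\bar h$, because $h$ is concave. We thus find an ensemble with

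$$\bar H<\nu\log d,\qquad\bar h-\bar H\le\lambda^*(\nu)+\delta/2.$$

Bob applies to each qudit the instrument with Kraus operators

$$K_{j,U}=\sqrt{d\,\pi_j/|\mathcal U|}\;\omega_j^{1/2}\,U,\qquad U\in\mathcal U.$$

By covariance, $\sum_{j,U}K_{j,U}^\dagger K_{j,U}=\mathbb I$. The outcome $(j,U)$ has probability $\pi_j/|\mathcal U|$, independently of $\theta$. Given this outcome and $\theta$, the distribution of $X$ is a permutation of $\langle x^\theta|\omega_j|x^\theta\rangle$. Bob's remaining state is pure for each $x$, and its average over $x$ is $\omega_j$. The conditional von Neumann entropy of $X$ given his view is therefore $\bar h-\bar H$.

After $n$ such measurements, Bob projects onto the eigenvectors of $\omega_{j_1}\otimes\dots\otimes\omega_{j_n}$ with eigenvalue at least $d^{-\nu n}$. They span a space of dimension at most $d^{\nu n}$, which he stores. If the projection fails, he stores a fixed state. Since $\bar H<\nu\log d$, the law of large numbers shows that it fails with probability $o(1)$.

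By the gentle measurement lemma, Bob can recover the uncompressed i.i.d. state up to purified distance $o(1)$. For i.i.d. states and any fixed smoothing parameter in $(0,1)$, the smooth min-entropy rate converges to the conditional von Neumann entropy [17]. Data processing and the triangle inequality now give $H^\varepsilon_{\min}\le(\bar h-\bar H+o(1))\,n$. ∎

### 4. Qubit encodings

The single-qubit estimate below is a two-point inequality of Bonami's type [22]. A closely related inequality describes hypercontractivity of the erasure channel [23].

*Proof of Theorem 2(iii).* Take $\zeta=(N-1)/(N+s)$, so that $p=1+s/N$. Up to scaling, a positive semidefinite qubit operator is

$$R=\mathbb I+r_1\mathsf Z+r_2\mathsf X+r_3\mathsf Y,\qquad r^2:=r_1^2+r_2^2+r_3^2\le1.$$

For $1<a\le2$ and $j\ge1$,

$$\binom a{2j}=\frac{a(a-1)}{(2j)!}\prod_{l=2}^{2j-1}(l-a)\ge0.$$

Since $p\le\alpha$ and $p-1=(\alpha-1)/N$, this formula shows that $\frac1N\binom\alpha{2j}\le\frac\alpha p\binom p{2j}$. Using $\sum_\theta r_\theta^{2j}\le r^{2j}$ and then Bernoulli's inequality, we get

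$$\begin{aligned}\frac12\,\mathbb E_\theta\sum_x\langle x^\theta|R|x^\theta\rangle^\alpha&\le1+\frac1N\sum_{j\ge1}\binom\alpha{2j}r^{2j}\\&\le\Big(1+\sum_{j\ge1}\binom p{2j}r^{2j}\Big)^{\alpha/p}=2^{-\alpha/p}\|R\|_p^\alpha.\end{aligned}$$

Hence $C(s)\le2^{1-\alpha/p}=2^{-\zeta s}$, and (B2) becomes (7).

Comparing (7) with part (ii) and letting $s\to0$ gives $\lambda^*(\nu)\ge(1-1/N)(1-\nu)$. For the reverse inequality, evaluate (B3) on the ensemble consisting of $\mathbb I/2$ with probability $\nu$ and $|0\rangle\langle0|$ with probability $1-\nu$. ∎
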